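# Global Convergence of Single-Layer GANs with a Slow Generator: Discriminator Width, Sample Complexity, and a Threshold for Exact Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-layer GAN trained on spiked covariance data in dimension $n$ by online gradient descent–ascent with constant learning rates. The known theory of this model keeps the discriminator width $q$ bounded, follows training for $O(n)$ steps, and gives local stability conditions. We let $q$ grow and determine where training ends up. We assume that the generator learning rate is a sufficiently small constant, and that the discriminator learning rate $\tau$ and the generator noise $\eta_G$ satisfy $\tau\eta_G<\min(2,\lim n/q)$.

If $q$ is proportional to $n$, then from every initialization and at every signal strength, the generator comes close to an explicit target within $O(n\log n)$ samples. The target is aligned with the leading principal components, and the error vanishes with the generator learning rate. If $q=o(n)$, the same convergence holds in the high-noise phase, where the known ODE predicts failure. From a random start it takes $\Theta(n^2\log n/q)$ samples. In both regimes, when the latent variances are matched and not all equal, the target is the true signal covariance if and only if $\lim q/n\ge 1/((2+\tau\eta_T)(2-\tau\eta_G))$, where $\eta_T$ is the data noise.

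## 1 Introduction

Wang, Hu and Lu [2] introduced a single-layer GAN whose first $O(n)$ training steps follow a finite-dimensional ODE. Depending on the noise and the learning rates, this ODE recovers the features, oscillates, drops some features, or learns nothing. Bond and Doğan [1] gave the discriminator several features and proposed the model as a subspace learning algorithm. Their numerical results suggest that a wider discriminator makes learning faster and more accurate, that the number of features need not be known, and that the generator finds a meaningful basis.

These are statements about where training ends up from an uninformed start, and the ODE theorem cannot decide them. A random initialization converges to a fixed point of the ODE as $n\to\infty$. The fixed points also form a continuum [3], so local stability does not say which one is selected.

We prove a global theorem for the stochastic algorithm itself, with the width $q$ as a free parameter. The main observation is that the discriminator's overlaps obey a matrix Riccati equation with a hidden gradient structure. This gives a Lyapunov function for the generator, although the generator's flow need not be a Euclidean gradient flow.

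All our results assume a small constant generator learning rate and $\tau\eta_G<\min(2,\lim n/q)$. They cover proportional width at every signal strength, and sublinear width in the high-noise phase. Within these regimes, the contributions are the following.

1. From every initialization, the generator reaches a small neighborhood of an explicit target in $O(n^2\log n/q)$ steps. It stays there for any polynomial time (Theorem 4.3).
2. From a random initialization, this order is optimal. Width therefore gives a linear speedup, from $n^2\log n$ down to $n\log n$ (Theorem 4.4).
3. With matched latent variances that are not all equal, exact recovery has a sharp threshold in $q/n$. The threshold is close to $1/4$ when $\tau$ is small (Theorem 5.1).
4. An isotropic generator with enough columns and enough variance finds all principal components in order, without knowing how many there are (Theorem 6.1).

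## 2 Related Work

### 2.1 Training dynamics for GANs

The closest work is [1, 2, 3]. In particular, [3] treats the update rule used here, with $q=d$, and finds the transverse stability condition along the manifold of fixed points. When the generator's learning rate is smaller than the discriminator's, it shows that total failure is transversely stable exactly when the largest signal variance is below $\tau(\eta_T^2+\eta_G^2)/2$. We call this the high-noise phase.

Feizi et al. [4] relate the optimum of a quadratic GAN to PCA. Lei et al. [5] prove convergence for one-layer generators when the discriminator is optimized exactly at each step, and Kontonis et al. [6] do so from a sufficiently close initialization. Here both players take one simultaneous step per sample, and the discriminator's sampling noise changes the answer.

### 2.2 Subspace learning and stochastic approximation

Oja's method [7] and related algorithms have high-dimensional ODE limits with a critical step size [8]. Wei, Damian and Lee [9] show that averaging Langevin iterates can reveal a signal with which no single iterate correlates. A narrow discriminator in the high-noise phase behaves similarly, with the generator doing the averaging. Noise-induced motion along a manifold of fixed points is also a known mechanism [10, 11].

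We use several standard ideas: correctors for averaging [12], escape from unstable points through noise [13], and comparison of two runs near a saddle [14]. Our classification of equilibria follows the pattern of arguments for frame potentials [15, 16].

## 3 Background and problem formulation

### 3.1 True data model

Real samples are
$$y_k=Uc_k+\sqrt{\eta_T}\,a_k,$$
where $U\in\mathbb R^{n\times d}$ has orthonormal columns. The latent vector $c_k$ has covariance $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1\ge\dots\ge\lambda_d>0$. We write $\Sigma=U\Lambda U^\top$ and set $\lambda_i=0$ for $i>d$.

### 3.2 Generator and discriminator

Generated samples are
$$\tilde y_k=V_k\tilde c_k+\sqrt{\eta_G}\,\tilde a_k,$$
where $V_k\in\mathbb R^{n\times p}$ has unit columns. The vector $\tilde c_k$ has covariance $\tilde\Lambda=\operatorname{diag}(\tilde\lambda_1,\dots,\tilde\lambda_p)$, with $\tilde\lambda_1\ge\dots\ge\tilde\lambda_p>0$. The learned signal covariance is $G_k=V_k\tilde\Lambda V_k^\top$.

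The discriminator $W_k\in\mathbb R^{n\times q}$ has orthonormal columns. The loss is $\frac12|W^\top y|^2-\frac12|W^\top\tilde y|^2$.

### 3.3 Training procedure

We use the algorithm of [1], with the normalizations made explicit in [3]:
$$
\begin{aligned}
V_{k+1}&=\operatorname{col}\!\Big(V_k+\frac{\tilde\tau}{n}W_kW_k^\top\tilde y_k\tilde c_k^\top\Big),\\
W_{k+1}&=\operatorname{orth}\!\Big(W_k+\frac{\tau}{n}(y_ky_k^\top-\tilde y_k\tilde y_k^\top)W_k\Big).
\end{aligned}\tag{1}
$$
Here $\operatorname{col}$ normalizes each column, and $\operatorname{orth}$ returns an orthonormal basis of the column space. Degenerate cases may be resolved arbitrarily. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

## 4 Development of the long-time limit

**Definition 4.1.** Let $X=[U,V]$, $\Pi=WW^\top$ and $\varepsilon_n=q/n$. The *macroscopic state* consists of $M=X^\top X$ and $R=X^\top\Pi X$. We also write $C=R/\varepsilon_n$.

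We make the following assumptions.

- **(A.1)** The sequences $c_k$ and $\tilde c_k$ are i.i.d. and centered. Their laws are fixed and have finite moments of all orders.
- **(A.2)** The vectors $a_k,\tilde a_k$ are i.i.d. standard Gaussian. The four sequences are independent, and $\eta_T,\eta_G>0$ are fixed.
- **(A.3)** The numbers $d,p,\tau,\tilde\tau$ are fixed, $q\ge1$, and $\varepsilon_n\to\varepsilon\in[0,1)$.
- **(A.4)** $\tau\eta_G<2$ and $\varepsilon\tau\eta_G<1$.
- **(A.5)** Either $\varepsilon>0$, or $\lambda_1<\theta:=\tau(\eta_T^2+\eta_G^2)/2$.

Assumption (A.4) involves only quantities chosen by the user. When $\varepsilon>0$, there is no condition on the signal strengths or on the size of the data noise.

### 4.1 The target

For $i\in\{T,G\}$, define
$$
\kappa_T=\frac{\tau\eta_T}{1+\varepsilon\tau\eta_T},\quad
\kappa_G=\frac{\tau\eta_G}{1-\varepsilon\tau\eta_G},\quad
\beta_i=\frac{\kappa_i/\eta_i}{1+\varepsilon(1-\varepsilon)\kappa_i^2},\quad
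\vartheta=\sum_i\beta_i\kappa_i\eta_i .
$$
Define also the kernels
$$
\begin{aligned}
\psi_T(z,z')&=\beta_T\,[z+z'+\kappa_T(1-\varepsilon-\varepsilon zz')],\\
\psi_G(z,z')&=\beta_G\,[z+z'-\kappa_G(1-\varepsilon-\varepsilon zz')].
\end{aligned}
$$
Substitution gives
$$
\frac{\tau}{\psi_T(1,1)}=\frac1{2+\tau\eta_T}+\varepsilon\tau\eta_T,\qquad
\frac{\tau}{\psi_G(1,1)}=\frac1{2-\tau\eta_G}-\varepsilon\tau\eta_G,\tag{2}
$$
and both numbers are positive.

For $0\le\lambda\le\lambda_1$ and $g\ge0$, consider the polynomial
$$
\pi(z;\lambda,g)=\lambda\psi_T(z,z)-g\psi_G(z,z)+\vartheta(1-z)(1-\varepsilon+\varepsilon z).
$$
It is concave and positive at $0$. By (A.5), it tends to $-\infty$ as $z\to+\infty$. Let $z(\lambda,g)$ be its unique positive root. Lemma B.1 shows that this root is strictly increasing in $\lambda$ and strictly decreasing in $g$.

**Definition 4.2.** Let $g^*\in\mathbb R^p$ solve the strictly convex program
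$$
\min_{g\ge0}\ -\sum_{i=1}^p\int_0^{g_i}z(\lambda_i,x)\,dx
\quad\text{subject to}\quad
\sum_{i\le l}g_i\ge\sum_{i\le l}\tilde\lambda_i\quad(l\le p),\tag{3}
$$
with equality at $l=p$. The *target* $\mathcal G^*$ is the set of matrices $\sum_{i\le p}g_i^*e_ie_i^\top$, where the $e_i$ are orthonormal and $\Sigma e_i=\lambda_ie_i$.

### 4.2 Global convergence

**Theorem 4.3.** Assume (A.1)–(A.5), and fix $\delta>0$ and $A>2$. There are $\tilde\tau_0>0$ and $K$ such that the following holds for every fixed $\tilde\tau\in(0,\tilde\tau_0]$ and all large $n$. For every $U$ and every initialization $(V_0,W_0)$, with probability at least $1-\delta$,
$$
\operatorname{dist}(G_k,\mathcal G^*)\le\delta
\qquad\text{for all }k\text{ with }\ \frac{Kn^2\log n}{\tilde\tau q}\le k\le n^A .
$$

**Theorem 4.4.** Assume (A.1)–(A.5), with $\tilde\tau$ sufficiently small. Let $W_0$ and the columns of $V_0$ be independent and uniformly distributed. Then there is $c>0$ such that
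$$
\max_{k\le c\,n^2\log n/q}|U^\top V_k|\to0\quad\text{in probability.}
$$

For example, [1, Figure 1] reports no learning at $\tau=0.2$ and $\eta_T=\eta_G=5$. These values and the signal variances used there satisfy our assumptions. For small enough $\tilde\tau$, even a single-feature discriminator then leads the generator to the target, in order $n^2\log n$ steps.

The proofs are in the appendix. Appendix A computes one step at arbitrary width. Appendix B constructs the Lyapunov function and shows that every equilibrium off the target is unstable. Appendix C eliminates the discriminator's fast motion. Appendix D shows that sampling noise removes the generator from unstable equilibria.

## 5 Exact recovery

When $\tilde\Lambda=\Lambda$, the generator can represent the signal exactly. Whether training finds this representation depends on the width.

**Theorem 5.1.** Assume (A.1)–(A.5), $p=d$, $\tilde\Lambda=\Lambda$ and $\lambda_1>\lambda_d$. Then $\mathcal G^*=\{\Sigma\}$ if and only if
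$$
\varepsilon\ \ge\ \varepsilon_c:=\frac{1}{(2+\tau\eta_T)(2-\tau\eta_G)}.
$$
If $\varepsilon<\varepsilon_c$, then $g^*$ majorizes $(\lambda_1,\dots,\lambda_d)$ and differs from it. The long-run error then does not vanish as $\tilde\tau\to0$.

*Proof.* By (2), $\psi_T(1,1)-\psi_G(1,1)$ has the sign of $\varepsilon_c-\varepsilon$. For $\lambda>0$, so do $\pi(1;\lambda,\lambda)$ and $z(\lambda,\lambda)-1$. At the root $z=z(\lambda,\lambda)$ we have $\partial_z\pi<0$ and
$$
\psi_T(z,z)-\psi_G(z,z)=\vartheta(z-1)(1-\varepsilon+\varepsilon z)/\lambda .
$$
Hence $\frac{d}{d\lambda}z(\lambda,\lambda)$ also has the sign of $\varepsilon_c-\varepsilon$.

Put $z_i=z(\lambda_i,\lambda_i)$. By summation by parts, the derivative of the objective in (3) at $\lambda$, in the direction of a feasible $g$, equals
$$
\sum_{l<d}(z_{l+1}-z_l)\sum_{i\le l}(g_i-\lambda_i).
$$
If $\varepsilon\ge\varepsilon_c$, this is nonnegative, so $g^*=\lambda$. If $\varepsilon<\varepsilon_c$, then $z_1>z_d$. Moving a little mass from the last coordinate to the first is feasible and lowers the objective, so $g^*\neq\lambda$. Majorization follows from the constraints. ∎

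Suppose the $\lambda_i$ are distinct. Then $V\Lambda V^\top=\Sigma$ forces $V=U$ up to column signs. Indeed, $\Lambda^{1/2}V^\top V\Lambda^{1/2}$ has its eigenvalues on its diagonal, so it is diagonal. Above the threshold, the individual columns of the generator therefore approach the true features.

Below the threshold, the generator concentrates too much variance on the strong features. A qualitatively similar loss of spectrum has been observed in other GANs [17].

## 6 Unknown number of features

If $d$ and $\Lambda$ are unknown, it is natural to take $\tilde\Lambda=\tilde\lambda I_p$, as in the MNIST experiments of [1].

**Theorem 6.1.** Assume (A.1)–(A.5) and $\tilde\Lambda=\tilde\lambda I_p$. Then $g_i^*=(\sigma\lambda_i+b)_+$ for some $\sigma>0$ and $b\in\mathbb R$. Suppose in addition that
$$
p\ge d\qquad\text{and}\qquad p\tilde\lambda\ \ge\ \frac{2+\tau\eta_T}{2-\tau\eta_G}\operatorname{tr}\Lambda .
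$$
Then $b\ge0$. For every $G\in\mathcal G^*$, the eigenspaces of the $d$ largest eigenvalues are those of $\Sigma$, in the same order.

*Proof.* First minimize the objective of (3) subject only to $g\ge0$ and $\sum_i g_i=p\tilde\lambda$. At the minimizer there is a $z$ such that $z(\lambda_i,g_i)=z$ when $g_i>0$, and $z(\lambda_i,0)\le z$ otherwise. Lemma B.1 gives $\psi_T(z,z)>0$ and $\psi_G(z,z)>0$. Thus $g_i=(\sigma\lambda_i+b)_+$, with
$$
\sigma=\frac{\psi_T(z,z)}{\psi_G(z,z)},\qquad b=\frac{\vartheta(1-z)(1-\varepsilon+\varepsilon z)}{\psi_G(z,z)} .
$$
This vector is nonincreasing, so it satisfies the remaining constraints and equals $g^*$.

If $z>1$, then $\pi(1;\lambda_i,g_i)>0$ whenever $g_i>0$. By (2), this gives $g_i<\lambda_i(2+\tau\eta_T)/(2-\tau\eta_G)$. Summing contradicts the hypothesis, so $z\le1$ and $b\ge0$. ∎

## 7 GANs as a subspace learning algorithm

Under the conditions of Theorem 6.1, Theorem 4.3 shows that the leading $d$ left singular vectors of $V_k$ approximate the principal components. The SVD used in [1] to display learned features thus identifies an ordered basis, as well as the subspace.

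The speedup from width has a cost, since the discriminator stores $nq$ numbers. Also, Theorem 4.4 concerns algorithm (1) at fixed learning rates. It is not a statistical lower bound, and one can leave the high-noise phase by lowering $\tau$. We make no claim that the GAN beats a well-tuned Oja iteration.

## 8 Conclusion

With a slow generator and under (A.1)–(A.5), the single-layer GAN has one long-run target, whatever the initialization. The width determines the time needed to reach it, and the ratio $q/n$ determines its spectrum.

The proof does not give a numerical value for $\tilde\tau_0$. It also leaves open large generator learning rates, step sizes violating (A.4), and sublinear width with $\lambda_1\ge\theta$.

# Appendix

**Conventions.** Positive constants $K,c$ may change from line to line and do not depend on $n$ or $\tilde\tau$. We take $\tilde\tau$ small and then $n$ large, so $o(1)$ terms can be absorbed in $O(\tilde\tau)$. "With high probability" means with probability $1-o(1)$, simultaneously for all relevant times up to $n^A$.

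The symbol $\Delta$ denotes a one-step increment, and $\mathbb E_k$ is expectation given the past. For a function of the fresh samples, $O(x)$ means that its conditional $L^b$ norm is at most $K_bx$ for every $b$. By the Burkholder and Markov inequalities, with high probability all sums of $j$ consecutive martingale differences of size $O(x)$ are at most $n^{o(1)}x\sqrt j$. We use this without further comment, stopping the process when a bound on $x$ fails.

The Gram matrices $M$ form a compact convex set. We use the free entries of $M$ as coordinates, and put
$$
\langle Y\rangle=Y+Y^\top,\quad \mathcal T_MY=Y-\tfrac12\langle\operatorname{diag}(Y)M\rangle,\quad \mu=\tilde\tau\varepsilon_n,\quad h=\mu/n .
$$
The *slow time* at step $k$ is $hk$. In formulas at finite $n$, the constants $\kappa_i,\beta_i,\vartheta$ are evaluated at $\varepsilon_n$.

## A One step of training

Write $y_T=y$, $y_G=\tilde y$, $\omega_T=(c,0)$ and $\omega_G=(0,\tilde c)$. Set
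$$
L_i=\mathbb E\,\omega_i\omega_i^\top,\qquad L_-=\beta_TL_T-\beta_GL_G,\qquad L_+=\beta_T\kappa_TL_T+\beta_G\kappa_GL_G.
$$
Let $x_i=X^\top\Pi y_i$ and $x_i^\perp=X^\top(I-\Pi)y_i$. Given the latent vectors, these are independent Gaussians. Their means are $R\omega_i$ and $(M-R)\omega_i$, and their covariances are $\eta_iR$ and $\eta_i(M-R)$.

With the sign $+$ for $T$ and $-$ for $G$, define
$$
\mathcal B=\sum_{i\in\{T,G\}}\beta_i\Big[\pm\langle x_i^\perp x_i^\top\rangle-\kappa_i(1-\varepsilon_n)x_ix_i^\top+\kappa_i\varepsilon_nx_i^\perp x_i^{\perp\top}\Big].
$$
Its mean is
$$
\mathbb E_k\mathcal B=\vartheta(\varepsilon_nM-R)+\langle(M-R)L_-R\rangle-(1-\varepsilon_n)RL_+R+\varepsilon_n(M-R)L_+(M-R).\tag{4}
$$
Substitute $R=\varepsilon_nC$ and divide by $\varepsilon_n$. The result is a polynomial $\bar\Gamma(M,C)$ whose coefficients are smooth in $\varepsilon_n$, including at $0$.

**Lemma A.1.** Let $\rho=\varepsilon_n+|R|$. Uniformly over all states,
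$$
n\Delta M=\tilde\tau\,\mathcal T_M\langle x_G\omega_G^\top\rangle+O(\tilde\tau^2\sqrt\rho),\qquad
n\Delta R=\mathcal B+O(\tilde\tau\sqrt\rho),\tag{5}
$$
where $x_G$ and $\mathcal B$ are $O(\sqrt\rho)$. Moreover,
$$
\mathbb E_k\Delta M=h\Big[f(M,C)+O\Big(\tfrac{1+|C|}n\Big)\Big],\qquad
\mathbb E_k\Delta C=\frac1n\Big[\Gamma(M,C)+O\Big(\tfrac{1+|C|}n\Big)\Big].
$$
Here $f=\mathcal T_M(\langle CL_G\rangle+\tilde\tau\eta_GL_G)$ and $\Gamma=\bar\Gamma+\tilde\tau\Gamma_1$. The polynomials $\bar\Gamma$ and $\Gamma_1$ have bounded coefficients and degree at most two in $C$. Their quadratic parts have coefficients $O(\varepsilon_n)$. They depend on the latent laws only through $\Lambda$ and $\tilde\Lambda$.

*Proof.* Let $Y=[y,\tilde y]$, $Y_1=\Pi Y$ and $Y_2=(I-\Pi)Y$. Define the $2\times2$ matrices
$$
a=\tfrac1nY_1^\top Y_1,\quad b=\tfrac1nY_2^\top Y_2,\quad J=\big(\tau^{-1}\operatorname{diag}(1,-1)+a\big)^{-1},\quad H=J(I+aJbJ)^{-1}.
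$$
With $\eta=\operatorname{diag}(\eta_T,\eta_G)$, we have
$$a=\varepsilon_n\eta+O(\sqrt q/n),\qquad b=(1-\varepsilon_n)\eta+O(n^{-1/2}).$$
By (A.4), $J$ and $H$ are smooth near these central values. At the central values, $J=\operatorname{diag}(\kappa_T/\eta_T,-\kappa_G/\eta_G)$ and $H=\operatorname{diag}(\beta_T,-\beta_G)$. The Taylor expansions below are valid outside an event of probability smaller than every power of $1/n$. That event is negligible, since $M$ and $R$ are bounded.

The new discriminator has the same span as $W+Y_2JY^\top W/n$. Inverting the Gram matrix of this basis by the Woodbury formula gives
$$
n\Delta\Pi=-Y_1JbHY_1^\top+\langle Y_2HY_1^\top\rangle+Y_2HaJY_2^\top .
$$
Let $X^\circ=X+(\tilde\tau/n)\Pi\tilde y\,\omega_G^\top$ be the state before column normalization. Put $M^\circ=X^{\circ\top}X^\circ$ and $R^\circ=X^{\circ\top}(\Pi+\Delta\Pi)X^\circ$. Since the columns of $X^\circ-X$ lie in the range of $\Pi$,
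$$
\begin{aligned}
n(M^\circ-M)&=\tilde\tau\langle x_G\omega_G^\top\rangle+\tilde\tau^2a_{22}\,\omega_G\omega_G^\top,\\
n(R^\circ-R)&=n(M^\circ-M)-A_1JbHA_1^\top+\langle A_2HA_1^\top\rangle+A_2HaJA_2^\top,
\end{aligned}\tag{6}
$$
where $A_1=[x_T,x_G]+\tilde\tau\omega_G(a_{21},a_{22})$ and $A_2=[x_T^\perp,x_G^\perp]$. Both lines are $O(\sqrt\rho)$. Normalizing the columns gives
$$
\begin{aligned}
\Delta M&=\mathcal T_M(M^\circ-M)+O(\tilde\tau^2\rho/n^2),\\
\Delta R&=R^\circ-R-\tfrac12\langle\operatorname{diag}(M^\circ-M)R\rangle+O(\rho/n^2).
\end{aligned}\tag{7}
$$
Replacing $a,b$ by their central values changes (6) by $O(\sqrt{\rho/n})$. This proves (5).

The same replacement changes the *mean* of (6) by only $O(\rho/n)$. To see this, expand in the deviations of $a,b$ to third order, with remainder $O(n^{-2})$. By Wick's formula, the mean of the Taylor polynomial is a polynomial in $(M,R,1/n)$ with coefficients smooth in $\varepsilon_n$. Indeed, each open chain of contractions gives an entry of $R$ or $M-R$. Each closed loop gives $n\varepsilon_n$ or $n(1-\varepsilon_n)$, together with at least one factor $1/n$.

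This polynomial vanishes when $R=0$ and $\varepsilon_n=0$, since then $x_i$ and $a$ vanish. It therefore differs by $O(\rho/n)$ from its value at $1/n=0$. That value is the mean with $a,b$ replaced by their central values.

Taking means in (6) and (7) now gives $f$ and (4), plus terms containing $\tilde\tau$. The latter have the form $\tilde\tau\varepsilon_n$ times a polynomial affine in $C$, apart from $-\frac12\tilde\tau\varepsilon_n^2\langle\operatorname{diag}(\langle CL_G\rangle)C\rangle$. This gives the stated form of $\Gamma_1$. ∎

## B The limiting system

In this section $\varepsilon_n$ is replaced by $\varepsilon$. We realize $M=X^\top X$ in the fixed space $\mathbb R^{d+p+1}$, and write $R=X^\top\mathcal PX$ with $0\preceq\mathcal P\preceq I$. Put
$$
S_\pm=XL_\pm X^\top,\qquad \mathcal N=\vartheta I+S_+,\qquad \mathcal A=(\tfrac12-\varepsilon)\vartheta I-S_- .
$$
For frozen $V$, the ODE for $R$ with right side (4) is the image of
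$$
\dot{\mathcal P}=\vartheta(\varepsilon I-\mathcal P)+\langle(I-\mathcal P)S_-\mathcal P\rangle-(1-\varepsilon)\mathcal PS_+\mathcal P+\varepsilon(I-\mathcal P)S_+(I-\mathcal P).\tag{8}
$$

### B.1 The discriminator's equilibrium

**Lemma B.1.** The equation
$$
(1-\varepsilon)\mathcal N-\langle\mathcal AZ\rangle-\varepsilon Z\mathcal NZ=0\tag{9}
$$
has a unique solution $Z\succ0$, which is smooth in $(\Sigma,G)$. Put $\mathcal C=Z((1-\varepsilon)I+\varepsilon Z)^{-1}$ and $\bar C(M)=X^\top\mathcal CX$.

1. Solutions of (8) starting in $0\preceq\mathcal P\preceq I$ converge to $\varepsilon\mathcal C$, uniformly in $V$ and in the initial value.
2. $\bar C(M)$ is a linearly stable zero of $\bar\Gamma(M,\cdot)$.
3. $\psi_T(z,z')$ and $\psi_G(z,z')$ are positive for all eigenvalues $z,z'$ of $Z$.
4. $z(\lambda,g)$ is strictly increasing in $\lambda$ and strictly decreasing in $g$.

*Proof.* The substitution $Y=\mathcal P(I-\mathcal P)^{-1}$ turns (8) into
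$$
\dot Y=\varepsilon\mathcal N-\langle\mathcal AY\rangle-(1-\varepsilon)Y\mathcal NY .
$$
We use the following classical fact [18]. If $N_1,N_2\succ0$, the equation $\dot Y=N_1-\langle\mathcal AY\rangle-YN_2Y$ has a unique positive semidefinite equilibrium. This equilibrium is positive definite, is linearly stable, and attracts every solution with $Y(0)\succeq0$.

For $\varepsilon>0$, apply this fact and set $Z=(1-\varepsilon)Y/\varepsilon$. For $\varepsilon=0$, (A.5) gives $\mathcal A=\tau(\theta I-\Sigma+G)\succ0$. Then $Y$ decays exponentially, and (9) is a stable Lyapunov equation.

If $\mathcal Pe=e$ with $e\ne0$, then $e^\top\dot{\mathcal P}e=-(1-\varepsilon)e^\top\mathcal Ne<0$. So $\mathcal P\prec I$ at all positive times, and the substitution is valid there. Compactness and local stability make the convergence uniform. This proves part 1, and smoothness follows from the implicit function theorem.

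By (4), the linearization of $\bar\Gamma$ has the form $\delta C\mapsto-\langle J_*\delta C\rangle$, where the range of $J_*-\frac\vartheta2I$ lies in the range of $X^\top$. Also $J_*X^\top=X^\top J'$, where $-\langle J'\,\cdot\rangle$ is the stable linearization of (8). Each eigenvalue of $J_*$ is therefore $\vartheta/2$ or an eigenvalue of $J'$. This proves part 2.

In an eigenbasis of $Z$, equation (9) reads
$$
\psi_T(z_i,z_l)\Sigma_{il}-\psi_G(z_i,z_l)G_{il}+\vartheta(1-z_i)(1-\varepsilon+\varepsilon z_i)\mathbf 1_{i=l}=0.\tag{10}
$$
By (2) and concavity, $\psi_T(z,z)>0$ on $[0,1]$. By (2) and monotonicity, $\psi_G(z,z)>0$ on $[1,\infty)$. The diagonal of (10) then forces $\psi_G(z_i,z_i)>0$ when $z_i<1$, and $\psi_T(z_i,z_i)>0$ when $z_i>1$.

Part 3 follows, because $\psi_G$ is increasing in each argument and $2\psi_T(z,z')\ge\psi_T(z,z)+\psi_T(z',z')$. Part 4 follows from the scalar case by implicit differentiation. ∎

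By part 2, $\bar C$ extends smoothly to a neighborhood of the set of Gram matrices. Set $\bar F(M)=\mathcal T_M\langle\bar C(M)L_G\rangle$. The equation $\dot M=\bar F(M)$ describes the Gram matrix of the flow
$$
\dot v_j=\tilde\lambda_j(\mathcal C-\gamma_jI)v_j,\qquad \gamma_j=v_j^\top\mathcal Cv_j,\tag{11}
$$
where $v_1,\dots,v_p$ are the columns of $V$.

### B.2 A Lyapunov function

**Lemma B.2.** There is a continuous function $\Phi(M)$ that decreases strictly along (11), except at equilibria. At an equilibrium, $\Sigma$, $G$ and $Z$ have a common eigenbasis. The pairs $(\lambda_i,g_i)$ of eigenvalues of $\Sigma$ and $G$ in that basis have finitely many possibilities, and $\Phi$ takes finitely many values at equilibria.

*Proof.* Let $w(z)=1-\varepsilon+\varepsilon z^2$, and define
$$
\varphi_T(z)=\frac{\beta_T}{w(z)}\Big(\frac{z^2}{1-\varepsilon}+\kappa_Tz\Big),\qquad
\varphi_G(z)=\frac{\beta_G}{w(z)}\Big(\frac{z^2}{1-\varepsilon}-\kappa_Gz\Big).
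$$
Let $\varphi_0$ be a primitive of $\vartheta(1-z)(1-\varepsilon+\varepsilon z)/w(z)^2$. Direct calculation gives
$$
\frac{\varphi_i(z)-\varphi_i(z')}{z-z'}=\frac{\psi_i(z,z')}{w(z)w(z')},\qquad i\in\{T,G\}.\tag{12}
$$
Consider
$$
\mathcal E(Z,G)=\operatorname{tr}\big[\Sigma\varphi_T(Z)-G\varphi_G(Z)+\varphi_0(Z)\big].
$$
In an eigenbasis, the derivative of a matrix function multiplies entries by divided differences. By (10) and (12), the left side of (9) is therefore $w(Z)\,\nabla_Z\mathcal E\,w(Z)$. So the solution $Z(G)$ is a critical point of $\mathcal E(\cdot,G)$.

Put $\Phi=\mathcal E(Z(G),G)$. By orthogonal invariance this depends only on $M$, and $d\Phi=-\operatorname{tr}(\varphi_G(Z)\,dG)$. Along (11),
$$
\dot\Phi=-2\sum_j\tilde\lambda_j^2\Big[v_j^\top\varphi_G(Z)\,\mathcal Cv_j-\big(v_j^\top\varphi_G(Z)v_j\big)\big(v_j^\top\mathcal Cv_j\big)\Big].
$$
Each bracket is the covariance of two functions of $z$ under the spectral measure of $v_j$. By (12) and Lemma B.1, both functions are strictly increasing on the spectrum of $Z$. The bracket is thus nonnegative, and vanishes only if $v_j$ is an eigenvector of $Z$. This proves the first claim.

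At an equilibrium, $G$ commutes with $Z$. In a common eigenbasis, (10) and $\psi_T>0$ show that $\Sigma$ is diagonal too. Hence $z_i=z(\lambda_i,g_i)$.

Consider one eigenspace of $Z$. Its positive $g_i$ share one value of $z(\lambda_i,g_i)$, and their sum is the sum of $\tilde\lambda_j$ over the columns in that eigenspace. By strict monotonicity in $g$, they are determined by which $\lambda_i$ and which columns occur. There are finitely many such choices, and they determine $\Phi$. ∎

### B.3 Classification of equilibria

Let $\mathcal J$ be the Jacobian of (11) at an equilibrium, on the tangent space to the product of spheres. Call the equilibrium a *saddle* if $\mathcal J$ has a positive eigenvalue.

**Lemma B.3.** There is $\gamma>0$ such that the spectrum of $\mathcal J$ always lies in $(-\infty,0]\cup[\gamma,\infty)$. The saddles are exactly the equilibria with $\Phi>\min\Phi$. Every minimizer of $\Phi$ has $G\in\mathcal G^*$.

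*Proof.* **Linearization.** Let $e_i$ be a common eigenbasis, in any order for now, and let $c_i$ be the eigenvalues of $\mathcal C$. Differentiating (9) gives
$$
(m_i+m_l)\,\delta Z_{il}=\psi_T(z_i,z_l)\,\delta\Sigma_{il}-\psi_G(z_i,z_l)\,\delta G_{il}.
$$
Here the $m_i$ are the eigenvalues of $\mathcal A+\varepsilon Z\mathcal N$, which are positive by stability. Hence
$$\delta\mathcal C_{il}=\alpha'_{il}\,\delta\Sigma_{il}-\alpha_{il}\,\delta G_{il},$$
with symmetric positive coefficients. Rotating $\Sigma$ and $G$ together rotates $\mathcal C$. An infinitesimal rotation in the plane of $e_i,e_l$ therefore gives
$$
c_i-c_l+\alpha_{il}(g_i-g_l)=\alpha'_{il}(\lambda_i-\lambda_l).\tag{13}
$$

Use the variable $T=V\tilde\Lambda^{1/2}$, so that $G=TT^\top$ and $\mathcal CT=TD$ with $D=\operatorname{diag}(\gamma_j)$. Define
$$
\mathcal H(\delta T)=\mathcal C\,\delta T-\delta T\,D+\delta\mathcal C\,T .
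$$
This operator is symmetric, and its last term has quadratic form $-\frac12\sum\alpha_{il}(\delta G_{il})^2\le0$. The Jacobian $\mathcal J$ is the compression of $\mathcal H$ to the tangent space, followed by right multiplication by $\tilde\Lambda$. So $\mathcal J$ has real spectrum and the same inertia as the compression. By the min–max principle, its positive eigenvalues are at least $\tilde\lambda_p$ times the least positive eigenvalue of the compression.

For $g_l>0$, put $f_l=T^\top e_l/\sqrt{g_l}$, so that $Df_l=c_lf_l$. Complete these vectors to an orthonormal eigenbasis of $D$, using vectors in $\ker T$. Call $e_if^\top$ *mixed* if $c_i$ differs from the eigenvalue $\gamma(f)$ of $f$. Mixed matrices are tangent. Their span is invariant under $\mathcal H$, and splits into three kinds of blocks.

(a) If $f\in\ker T$, then $e_if^\top$ has eigenvalue $c_i-\gamma(f)$.

(b) If $g_i=0<g_l$, then $e_if_l^\top$ has eigenvalue $c_i-c_l-\alpha_{il}g_l$. By (13), this equals $\alpha'_{il}(\lambda_i-\lambda_l)$.

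(c) If $g_i,g_l>0$, then $\mathcal H$ acts on the pair $e_if_l^\top,\ e_lf_i^\top$ by
$$
\begin{pmatrix}c_i-c_l-\alpha_{il}g_l&-\alpha_{il}\sqrt{g_ig_l}\\-\alpha_{il}\sqrt{g_ig_l}&c_l-c_i-\alpha_{il}g_i\end{pmatrix}.
$$
By (13), the determinant is $-\alpha'_{il}(c_i-c_l)(\lambda_i-\lambda_l)$.

On the orthogonal complement of the mixed matrices, $\mathcal H\preceq0$. By Lemma B.2, only finitely many blocks can occur. This proves the spectral gap.

**Equilibria that are not saddles.** Suppose no block has a positive eigenvalue. Let $m$ be the rank of $G$. List the directions with $g_i>0$ first, by increasing $z_i$, breaking ties by decreasing $\lambda_i$. List the others by decreasing $\lambda_i$.

If $g_i=0<g_l$ and $\lambda_i>\lambda_l$, then $z_i>z_l$, so block (b) occurs and is positive. Together with (c), this shows that the $\lambda_i$ are now in nonincreasing order. Lemma B.1(4) then gives $g_1\ge\dots\ge g_m>0$. The vector $(g_1,\dots,g_p)$ is feasible for (3), because the eigenvalues of $T^\top T$ majorize its diagonal.

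Suppose $z_l<z_{l+1}$ for some $l<m$. By (a), the columns of $T$ with $\gamma_j\le c_l$ are linearly independent. They span the same space as $e_1,\dots,e_l$, so there are exactly $l$ of them. Their Gram matrix has eigenvalues $g_1,\dots,g_l$, so each has squared norm at least $g_l$. Every other column has squared norm at most $g_{l+1}$. Therefore
$$
\sum_{i\le l}g_i=\sum_{i\le l}\tilde\lambda_i\qquad\text{whenever }z_l<z_{l+1}\text{ and }l<m.\tag{14}
$$
If $m<p$, then $\ker T\ne0$, and (a) gives $z_i\le z_m$ for all $i$.

Put $\bar z_i=z_{\min(i,m)}$. For every feasible $g'$, (14) gives
$$
\sum_{i\le p}z_i(g'_i-g_i)\le\sum_{i\le p}\bar z_i(g_i'-g_i)=-\sum_{l<p}(\bar z_{l+1}-\bar z_l)\sum_{i\le l}(g_i'-g_i)\le0 .
$$
This is the optimality condition for (3). So $g=g^*$ and $G\in\mathcal G^*$. In particular, all equilibria that are not saddles have the same value of $\Phi$.

A saddle cannot minimize $\Phi$, since $\Phi$ decreases strictly along its unstable manifold. Every minimizer is an equilibrium. The remaining claims follow. ∎

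### B.4 Saddles in macroscopic coordinates

The map $V\mapsto M$ is singular at the equilibria we need, and it can hide an unstable direction. To recover such directions, we use an *extended model*. Append to $U$ a unit vector $e\perp U$ whose latent coordinate is zero. This does not change the training process, and Lemmas A.1 and B.1 and Appendix C apply to it unchanged.

The extended state has the additional coordinate $V^\top e$. Let $E(M)$ be the Jacobian of the corresponding component of $\bar F$ with respect to $V^\top e$, at $V^\top e=0$.

Call a direction in macroscopic coordinates *attainable* if it is the first-order change caused by a tangent variation $\delta V$.

**Lemma B.4.** The Gram matrices of saddles form a disjoint union of compact sets $\mathcal K_1$ and $\mathcal K_2$ with the following property. Put $\mathsf A=D\bar F$ near $\mathcal K_1$, and $\mathsf A=E$ near $\mathcal K_2$. On each set, $\mathsf A$ has spectrum in $(-\infty,0]\cup[\gamma,\infty)$, and it has an attainable eigenvector with positive eigenvalue.

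*Proof.* The saddles form a compact set by Lemmas B.2 and B.3. At a saddle, take a unit vector $e\perp X$. Reflection of $e$ is a symmetry, so the variations $ex^\top$ form an invariant subspace of $\mathcal J$. On it, $\mathcal J$ acts as $x\mapsto Ex$.

Let $\mathcal K_2$ consist of the saddles where $E$ has a positive eigenvalue, and let $\mathcal K_1$ consist of the others. Both are closed, by the spectral gap. The claims on $\mathcal K_2$ follow.

On $\mathcal K_1$, the same symmetry shows that $\mathcal J$ has an unstable eigenvector $\delta V$ with columns in the span of $X$. Put $\delta X=[0,\delta V]$. If $\langle X^\top\delta X\rangle=0$, then $\delta X=\Omega X$ for an antisymmetric $\Omega$ with $\Omega U=0$. Such a rotation preserves equilibria and has eigenvalue zero, a contradiction. So $\langle X^\top\delta X\rangle$ is an attainable unstable eigenvector of $D\bar F$.

The attainable directions form an invariant subspace of $D\bar F$, with spectrum contained in that of $\mathcal J$. The quotient by this subspace is spanned by the classes of $\mathcal T_M\operatorname{diag}(0,xx^\top)$ for $x\in\mathbb R^p$.

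Start (11) from $\operatorname{col}(V+tex^\top)$, with $t$ small. By reflection symmetry, the change of its Gram matrix at time $s$ is, modulo attainable directions,
$$
t^2\,\mathcal T_M\operatorname{diag}\big(0,\ e^{sE}xx^\top e^{sE^\top}\big)+O(t^3).
$$
Thus every eigenvalue on the quotient is a sum of two eigenvalues of $E$. On $\mathcal K_1$, these sums are nonpositive. ∎

## C Eliminating the fast variable

By Lemma B.1 and the implicit function theorem, $\Gamma(M,\cdot)$ has a zero $C_*(M)$ with stable linearization $-\mathcal L_M$. Put $F(M)=f(M,C_*(M))$. The differences $C_*-\bar C$ and $F-\bar F$, and their derivatives, are $O(\tilde\tau)$. Define
$$
\chi=C-C_*(M),\quad v=1+|\chi|,\quad B_M\chi=\mathcal T_M\langle(\mathcal L_M^{-1}\chi)L_G\rangle,\quad \hat M=M+\mu B_M\chi .
$$
Note that $\varepsilon_nv\le K$ always, and that $f(M,C)=F(M)+B_M\mathcal L_M\chi$. Lemma A.1 and Taylor's formula give
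$$
\begin{aligned}
\mathbb E_k\Delta\chi&=\tfrac1n\big[-\mathcal L_M\chi+\mathcal S(M,\chi)+O(v/n)\big],&\Delta\chi&=O\big(\sqrt{v/(qn)}\big),\\
\mathbb E_k\Delta\hat M&=h\big[F(M)+\mathcal R(M,\chi)+O(v^2/n)\big],&\Delta\hat M&=O\big(\sqrt{\tilde\tau hv/n}\big).
\end{aligned}\tag{15}
$$
Here $\mathcal S$ is $\varepsilon_n$ times a quadratic form in $\chi$, minus $\mu\,DC_*[f]$. Also $\mathcal R=B_M\mathcal S+\mu\,(DB_M[f])\chi$. All coefficients are smooth in $M$, with uniform bounds.

Let $H_M$ be the positive quadratic form whose derivative along $\dot\chi=-\mathcal L_M\chi$ is $-|\chi|^2$.

**Lemma C.1.** The following hold with high probability.

(a) From any initial state, $|\chi_k|\le K\tilde\tau+n^{o(1)}q^{-1/4}$ for $k\ge Kn\log n$.

(b) If $|\chi_0|\le n^{o(1)}$ and $\varepsilon_n|\chi_0|$ is below a small constant $\rho_1$, then $|\chi_k|\le K(|\chi_0|+\tilde\tau)+n^{o(1)}q^{-1/4}$ for all $k\ge0$.

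*Proof.* Let $u=H_M(\chi)$. While $\varepsilon_n|\chi|$ is below a small constant $\rho_0$, (15) and Lemma A.1 give
$$
\mathbb E_k\Delta u\le\tfrac1n(-cu+K\tilde\tau^2+K/q),\qquad \Delta u=O\big(v^{3/2}/\sqrt{qn}\big).
$$
Put $\tilde u=(u-\bar u)_+$, where $\bar u=K\tilde\tau^2/c$ for (a), and $\bar u=u_0+K\tilde\tau^2/c$ for (b). We have $v^3\le K((1+\bar u)^{3/2}+\tilde u^{3/2})$. For each $b\ge4$, Taylor's formula and Young's inequality then give
$$
\mathbb E_k\Delta(\tilde u^b)\le\tfrac1n\big(-\tfrac{cb}2\tilde u^b+K_b(1+\bar u)^bq^{-b/2}\big).\tag{16}
$$

Suppose that initially $\varepsilon_n|\chi|\le\rho_1$, with $\rho_1$ much smaller than $\rho_0$. By (16) and optional stopping, the probability of reaching $\rho_0$ before time $n^A$ is at most
$$
2^{-b}+K_bn^A\big((1+\bar u)\,\varepsilon_n^2q^{-1/2}\big)^b .
$$
Since $\varepsilon_n^2q^{-1/2}\le n^{-1/2}$ and $b$ is arbitrary, this probability tends to zero.

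Now iterate (16) for the process killed at that level, and apply Markov's inequality and a union bound. This proves (b). Since $u\le Kn^2$, it also proves (a) for such initial states.

For an arbitrary initial state, fix a large constant $t$. By Lemma A.1 and Gronwall's inequality, during $nt$ steps $M$ moves by $O_t(\tilde\tau)$, and $R$ follows the frozen ODE within $O_t(\tilde\tau)$. By Lemma B.1(1), we can choose $t$ and then $\tilde\tau$ so that $\varepsilon_n|\chi|=|R-\varepsilon_nC_*|\le\rho_1$ at the end. ∎

Call a state *relaxed* if
$$
|\chi|\le K\tilde\tau\ \text{ when }q>n^{1/3},\qquad |\chi|\le n^{o(1)}\ \text{ when }q\le n^{1/3}.
$$
By Lemma C.1, the process becomes relaxed. A process started in a relaxed state stays relaxed, with a larger constant. In both cases of the definition,
$$
(\varepsilon_n|\chi|+\mu)\,v^2\le K\sqrt{\tilde\tau\mu}\le K\tilde\tau .\tag{17}
$$
Consequently $\mathcal R$, $\mathcal S$ and their gradients in $(M,\chi)$ are $O(\sqrt{\tilde\tau\mu})$, and $\hat M-M=O(\tilde\tau)$.

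**Lemma C.2.** From a relaxed state, the following hold with high probability.

(a) Over every stretch of $\lceil1/h\rceil$ steps, $M$ stays within $O(\tilde\tau)$ of the solution of $\dot M=\bar F(M)$ with the same starting point.

(b) If $q\le n^{1/3}$, put $\ell=\lceil n/\sqrt{\varepsilon_n}\rceil$. Over every stretch of between $\ell$ and $2\ell$ steps, the average of $\chi$ is $o(1)$, and the average of $v$ is at most $K$.

*Proof.* Part (a) follows from (15), (17) and Gronwall's inequality. The martingale term is at most $n^{o(1)-1/2}$.

For (b), sum the first line of (15) over the stretch. During this time $M$ changes by at most $n^{o(1)}\sqrt{\varepsilon_n}$. After division by $\ell/n$, the boundary and martingale terms are at most $n^{o(1)}\varepsilon_n^{1/4}$. Since $\mathcal L_M$ is uniformly invertible, the average of $\chi$ is $o(1)$. Finally, $v\le K(1+\operatorname{tr}C)$ because $C\succeq0$. ∎

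**Lemma C.3.** At relaxed states,
$$
\operatorname{Cov}_k(\Delta\hat M)=\frac{\tilde\tau h}{n}\big[\mathcal D(M,C)+O(\tilde\tau v)\big].
$$
Here $\mathcal D$ is smooth, does not depend on $\tilde\tau$, and is linear in $C$ if $\varepsilon=0$. A linear functional with zero variance under $\mathcal D(M,\bar C(M))$ vanishes on all attainable directions.

*Proof.* Write $x_i=\sqrt{\varepsilon_n}\,\tilde x_i$. Given the latent vectors, $\tilde x_i$ has mean $\sqrt{\varepsilon_n}\,C\omega_i$ and covariance $\eta_iC$. By (5) and (17),
$$
\frac{n\,\Delta\hat M}{\tilde\tau\sqrt{\varepsilon_n}}=\mathcal T_M\langle\tilde x_G\omega_G^\top\rangle+B_M\big(\mathcal B/\sqrt{\varepsilon_n}\big)+O(\tilde\tau\sqrt v).
$$
Let $\mathcal D$ be the covariance of the main term at $\tilde\tau=0$ and $\varepsilon_n=\varepsilon$. When $\varepsilon=0$, this term is linear in the centered vectors $\tilde x_i$, so $\mathcal D$ is linear in $C$.

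Now let $C=\bar C(M)$, and let $\phi$ have zero variance. Write $\phi(\mathcal T_MY)=\operatorname{tr}(B_1Y)$ and $\phi(B_MY)=\operatorname{tr}(B_2Y)$, with $B_1,B_2$ symmetric. Apply $\phi$ to the main term, and consider the part that is bilinear in the Gaussian fluctuations of $\tilde x_T$ and $x_T^\perp$. By parity, it is uncorrelated with the rest. Its variance is
$$
4\beta_T^2\eta_T^2\operatorname{tr}\big(B_2CB_2(M-\varepsilon C)\big).
$$
Since $\mathcal C\succ0$ and $I-\varepsilon\mathcal C\succ0$, this vanishes only if $XB_2X^\top=0$.

All terms containing $B_2$ then vanish. What remains is $2\tilde x_G^\top B_1\omega_G$, whose variance is at least $4\eta_G\operatorname{tr}(CB_1L_GB_1)$. Hence $XB_1L_G=0$. For a tangent variation $\delta X=[0,\delta V]$, this gives $\phi(\langle X^\top\delta X\rangle)=2\operatorname{tr}(B_1X^\top\delta X)=0$. ∎

## D Proof of the main theorems

### D.1 Comparing two runs

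Consider two copies of the process, both satisfying (17). They may be dependent. Mark the second copy by a prime, let $v$ be the larger of the two values, and put
$$
\xi=\sqrt{n/\tilde\tau}\,(\hat M-\hat M'),\qquad \nu=\sqrt q\,(\chi-\chi').
$$
Subtract the equations (15), and use (17) and $q=\mu n/\tilde\tau$. This gives
$$
\begin{aligned}
\sqrt{n/\tilde\tau}\,(M-M')&=\xi+O(\tilde\tau|\xi|+\sqrt\mu\,|\nu|),\\
\mathbb E_k\Delta\xi&=h\big[\sqrt{n/\tilde\tau}\,(F(M)-F(M'))+O(\sqrt{\tilde\tau})(1+|\xi|+|\nu|)\big],\\
\mathbb E_k\Delta\nu&=\tfrac1n\big[-\mathcal L_M\nu+O(\sqrt{\tilde\tau})(1+|\xi|+|\nu|)\big].
\end{aligned}\tag{18}
$$
Also $\Delta\xi=O(\sqrt{hv})$ and $\Delta\nu=O(\sqrt{v/n})$.

We will use the Dubins–Savage inequality [19]. Let $S_k$ be a square-integrable martingale with $S_0=0$, and let $\mathcal V_k$ be the sum of its conditional variances up to time $k$. Then, for $a,b>0$,
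$$
\mathbb P(\exists k:\ S_k\ge a+b\mathcal V_k)\le\frac1{1+ab}.
$$

### D.2 Escape from saddles

**Lemma D.1.** There is an open neighborhood $\mathcal U$ of $\mathcal K_1\cup\mathcal K_2$, not depending on $\tilde\tau$, with the following property. For small $\tilde\tau$ and large $n$, from any relaxed state, $M$ leaves $\mathcal U$ within $Kh^{-1}\log n$ steps with probability at least $c$.

*Proof.* We take $\mathcal U$ to be a union of neighborhoods of $\mathcal K_1$ and $\mathcal K_2$ with disjoint closures. All pathwise statements below hold with high probability.

**Step 1: the two copies.** Near $\mathcal K_1$, run two independent copies from the given state.

Near $\mathcal K_2$, use the extended model. Choose uniform unit vectors $e_1$ in the range of $\Pi$ and $e_2$ in its kernel. Take both orthogonal to $X$ and independent of future samples. Set $e=\sqrt{\varepsilon_n}\,e_1+\sqrt{1-\varepsilon_n}\,e_2$ if $q>n^{1/3}$. Otherwise set $e=e_2$, so that $e_1$ is not needed.

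Then $X^\top e=X^\top\Pi e=0$. The new diagonal entry of $C_*$ is $1$, so the extended state is relaxed. By independence, $V_k^\top e=o(1)$ at all times. Let the second copy be the same run with $e$ replaced by $-e$. By symmetry, $\xi$ has only a $V^\top e$ component, and $\hat M-\hat M'=O(\tilde\tau)$ at all times.

In both cases $\xi_0=\nu_0=0$. Also, the conditional covariance of $\Delta\xi$ is at least that contributed by the first copy.

**Step 2: a test function.** By Lemma B.4, $\mathsf A'=\mathsf A-\frac\gamma2I$ has no spectrum on the imaginary axis near the saddles. Let $P^u$ and $P^s$ be its unstable and stable spectral projections. Define quadratic forms
$$
Q^u(x)=\int_0^\infty|e^{-t\mathsf A'}P^ux|^2dt,\qquad Q^s(x)=\int_0^\infty|e^{t\mathsf A'}P^sx|^2dt,\qquad Q=Q^u-\kappa Q^s,
$$
with $0<\kappa<1$ to be chosen. They depend smoothly on $M$. As matrices,
$$
\mathsf A^\top Q+Q\mathsf A-\gamma Q=P^{u\top}P^u+\kappa P^{s\top}P^s\succeq\tfrac\kappa2I .
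$$
By Lemmas B.4 and C.3 and compactness, $\operatorname{tr}(Q^u\mathcal D(M,\bar C(M)))\ge c_0>0$ near the saddles. Near $\mathcal K_2$, we use the $V^\top e$ block of $\mathcal D$ here.

For a small $r$ to be chosen, shrink $\mathcal U$ so that $|\bar F|\le r^2$ on it. Evaluate $Q$ at $\hat M$, and put
$$
\Psi=Q(\xi)-\kappa\mu H_M(\nu).
$$
Let $k_*$ be the first time at which a copy leaves $\mathcal U$, or $|\hat M-\hat M'|\ge r$, or $k\ge(4/\gamma)h^{-1}\log n$.

Before $k_*$, we have $F(M)-F(M')=(\mathsf A+O(r+\tilde\tau))(M-M')$. The mean increment of $Q$ is $O(h(r^2+\tilde\tau))$. Thus (17), (18) and Lemma C.3 give
$$
\begin{aligned}
\mathbb E_k\Delta\Psi-\gamma h\Psi\ \ge\ h\Big[&\tfrac\kappa2(|\xi|^2+|\nu|^2)+\operatorname{tr}(Q^u\mathcal D(M,C))\\
&-K(\kappa+\tilde\tau)v-K(r+\sqrt{\tilde\tau})(1+|\xi|^2+|\nu|^2)\Big]
\end{aligned}\tag{19}
$$
and
$$
\operatorname{Var}_k(\Delta\Psi)\le Kh\big[v(1+|\xi|^2)+|\nu|^2\big].\tag{20}
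$$
In (20), the fluctuations of $Q$ and $H_M$ are controlled using $|\xi|^2\le r^2n/\tilde\tau$ and $|\nu|^2\le4qv^2$.

**Step 3: summation.** Put
$$
\tilde\Psi_k=(1+\gamma h)^{-k}\Psi_k,\qquad \Theta=\sum_{k<k_*}h(1+\gamma h)^{-k-1}(1+|\xi_k|^2+|\nu_k|^2).
$$
Let $\mathcal F$ be the event that both copies stay in $\mathcal U$ for the whole period. We work on $\mathcal F$.

If $q>n^{1/3}$, then $C=\bar C(M)+O(\tilde\tau)$ and $v\le K$ at every step.

If $q\le n^{1/3}$, then $h\ell\le Kn^{-1/3}$ and $|\nu|\le n^{1/6+o(1)}$. By (18), over $2\ell$ steps the discount factor and $1+|\xi|^2$ change by factors $1+o(1)$, while $M$ changes by $o(1)$. In particular $k_*\ge\ell$. Split $[0,k_*)$ into stretches of between $\ell$ and $2\ell$ steps. By Lemma C.2(b) and linearity of $\mathcal D$ in $C$, we may replace $C$ by $\bar C(M)+O(\tilde\tau)$ and $v$ by $K$ when summing (19) and (20).

Choose $\kappa$ small compared with $c_0$, then $r$ small compared with $\kappa$, and then $\tilde\tau\le r^2$. In both cases, the conditional means of the increments of $\tilde\Psi$ up to $k_*$ sum to at least $c\Theta$. Their conditional variances sum to at most $K\Theta$.

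Moreover, $\Theta\ge c$. This is clear if $hk_*\ge1$. Otherwise $|\hat M-\hat M'|$ has reached $r$ in steps of size at most $n^{o(1)-1}\sqrt{\varepsilon_n}$. The steps after it last exceeded $r/2$ then contribute at least $\sqrt{\varepsilon_n}\,n^{1-o(1)}$ to $\Theta$.

**Step 4: the terminal value.** On $\mathcal F$ we have $\tilde\Psi_{k_*}\le o(1)$. If time has run out, this follows from $\Psi\le Kn/\tilde\tau$.

Otherwise $\zeta=\hat M-\hat M'$ has norm $r+o(1)$, which can happen only near $\mathcal K_1$. Since both copies lie in $\mathcal U$,
$$
\mathsf A\zeta=\bar F(M)-\bar F(M')+O(r^2)=O(r^2).
$$
Hence $P^u\zeta=O(r^2)$, and $Q(\zeta)\le Kr^4-c\kappa r^2<0$. So $\Psi_{k_*}<0$.

Let $-S$ be the martingale part of $\tilde\Psi$ stopped at $k_*$. Since $\tilde\Psi_0=0$, Steps 3 and 4 show that on $\mathcal F$,
$$
S_{k_*}\ge c\Theta-o(1)\ge a+b\mathcal V_{k_*}
$$
for constants $a,b>0$. The Dubins–Savage inequality gives $\mathbb P(\mathcal F)\le(1+ab)^{-1}+o(1)$.

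The probability that one copy stays in $\mathcal U$ is $\mathbb P(\mathcal F)^{1/2}$ near $\mathcal K_1$, and $\mathbb P(\mathcal F)$ near $\mathcal K_2$. Both are bounded away from $1$. ∎

### D.3 Proof of Theorem 4.3

By Lemma C.1, the state is relaxed after $k_0=Kn\log n$ steps. We work after this time, on the event of Lemma C.2(a).

Write $\Phi^*=\min\Phi$. By Lemma B.3 and compactness, there is $\delta'>0$ such that $\Phi\le\Phi^*+2\delta'$ implies $\operatorname{dist}(G,\mathcal G^*)\le\delta$. This transfers to $\mathbb R^n$ by choosing a subspace of dimension $d+p+1$ that contains the columns of $X$.

Let $\mathfrak d(M)$ be the decrease of $\Phi$ over one unit of time along $\dot M=\bar F(M)$. It is continuous and vanishes only at equilibria. Fix $\delta_1>0$. For small $\tilde\tau$, on each stretch of $\lceil1/h\rceil$ steps starting at $k$, the value of $\Phi$ stays below $\Phi(M_k)+\delta_1$. It ends below $\Phi(M_k)-\mathfrak d(M_k)+\delta_1$.

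It follows that, for any prescribed $\delta_2>0$ and small enough $\delta_1$,
$$
\Phi(M_{k'})\le\Phi(M_k)+\delta_2\qquad\text{for all }k_0\le k\le k'\le n^A.\tag{21}
$$
Indeed, $\Phi$ has finitely many equilibrium values. So every interval of length $\delta_2/2$ contains a subinterval whose length, and whose distance from these values, are bounded below in terms of $\delta_2$. On the preimage of that subinterval, $\mathfrak d$ is bounded below. For small $\delta_1$, the values of $\Phi$ at the ends of successive stretches cannot cross it upward.

The compact set $\{\Phi\ge\Phi^*+\delta'\}\setminus\mathcal U$ contains no equilibrium, so $\mathfrak d\ge\mathfrak d_0>0$ on it. Take $\delta_1,\delta_2\le\min(\mathfrak d_0/4,\delta')$. After a visit to this set and one further stretch, $\Phi$ is permanently lower by $\mathfrak d_0/2$. There can therefore be only a bounded number of such visits separated by a stretch.

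By Lemma D.1 and the Markov property, each period of $Kh^{-1}\log n$ steps contains a time outside $\mathcal U$ with conditional probability at least $c$. After a number of periods depending only on $\delta$ and the model, the process has thus reached $\{\Phi<\Phi^*+\delta'\}$ with probability at least $1-\delta/2-o(1)$. By (21), it then stays in $\{\Phi\le\Phi^*+2\delta'\}$. Since $h^{-1}=n^2/(\tilde\tau q)\ge n$, the theorem follows. ∎

### D.4 Proof of Theorem 4.4

Replacing $(U,c_k)$ by $(-U,-c_k)$ leaves the run unchanged and reverses the signs of $U^\top V$ and $U^\top\Pi V$. It does not change $f$ or $\Gamma$.

Suppose $\varepsilon>0$, and let $u=|U^\top V|^2+|U^\top\Pi V|^2$. The leading drifts of these two blocks are odd in the blocks, so they are bounded by $K\sqrt u/n$. Lemma A.1 gives
$$\mathbb E_k\Delta u\le \frac Kn\Big(u+\frac1n\Big),\qquad \mathbb Eu_0\le \frac Kn.$$
By the maximal inequality for nonnegative supermartingales, $u\to0$ in probability, uniformly for $k\le cn\log n$.

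Suppose $\varepsilon=0$. With high probability, $|\chi_0|\le K+n^{o(1)}q^{-1/2}$. Lemma C.1(b) then gives $|\chi_k|\le K+n^{o(1)}q^{-1/4}$ for all $k$. Since $\varepsilon_n\to0$, (17) holds from time zero. Stop the process if these bounds fail.

Apply (18) to the run and its sign-reversed copy, and put $u=|\xi|^2+\mu H_M(\nu)$. With high probability,
$$|U^\top V_0|\le n^{o(1)-1/2},\qquad |U^\top\Pi_0V_0|\le n^{o(1)}\sqrt q/n,$$
so $u_0\le n^{o(1)}$. For small $\tilde\tau$, the term $-h|\nu|^2$ absorbs the errors in $\nu$, and
$$
\mathbb E_k\Delta u\le Kh\,(u+n^{o(1)}).
$$
The same maximal inequality gives $u\le\sqrt n$ for all $k$ with $hk\le c\log n$, with high probability. By the first line of (18),
$$
|U^\top V_k|\le|M_k-M_k'|\le K\sqrt{u/n}\to0 .\qquad ∎
$$
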